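# Byzantine-Robust Class-wise Learning with Private Label Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Class-wise gradient aggregation (DeSGD) defends distributed learning under label skew when every class has more honest holders than there are Byzantine workers. It also tells the server which classes each worker holds. We determine how much of this disclosure is necessary. Suppose that, among $n$ workers, each of $C$ classes has $v$ honest holders who agree to disclose it and $m$ who require $\varepsilon$-differential privacy for the fact that they hold it. If $v=0$, every protocol has an error floor, even without attackers. A single volunteer per class removes the floor in every dimension, although all Byzantine workers may pose as volunteers. For fixed $\varepsilon$ and $m\gg\sqrt n\log^2(nC)$, our polynomial-time protocol tolerates $(1-o(1))(v+(1-e^{-\varepsilon})m)$ Byzantine workers. We prove that no interactive protocol improves this leading term, and that private holders add no tolerance when $m\ll\sqrt n$. We also find the corresponding thresholds for approximate privacy.**

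***Index Terms*—Distributed Optimization, Byzantine Attack, Label Skew, Local Privacy**

## I. Introduction

Heterogeneous data make Byzantine attacks hard to detect, and in general they force an error that further training cannot remove [2]. Label skew offers more structure, because workers holding the same class can check one another. The DeSGD framework of Xu, Yan, Zheng and Huang [1] exploits this by aggregating each class separately. It requires the honest holders of every class to outnumber the $f$ Byzantine workers. However, a worker who answers a request for a class reveals that it holds that class. This can be sensitive, for example when labels are diagnoses. Returning to ordinary gradients does not help, since they leak labels too [4].

Earlier work addresses neighboring problems. BOBA [3] handles label skew using clean server data, without a privacy guarantee. Private and robust methods such as [5], [6] protect individual records, and their error bounds contain dimension-dependent privacy terms. Secret-sharing methods [7] need private channels between workers. The work [8] keeps label sets from other clients but does not consider attackers. In the local model, randomization amplifies manipulation [9]. Closest to our design are BLENDER [10], where opt-in users propose candidates that locally private users evaluate, and semi-verified learning [11], where a little trusted data selects from a list. Cryptogenography [12] studies how much can be published without revealing who knew it. We know of no earlier characterization of Byzantine tolerance with private label sets.

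In this work, we ask what replaces the counting condition of DeSGD when most workers will not reveal their classes. Table I gives the answer. Each class needs one honest volunteer, after which each private holder counts as $1-e^{-\varepsilon}$ of a disclosed one. The upper limits hold for all interactive protocols.

**TABLE I:** Largest $f$ that permits arbitrarily accurate learning, for fixed $\varepsilon$, pure privacy and $v\le n/4$.

| Honest holders per class | Tolerance | Source |
|---|---|---|
| $v=0$ | impossible even for $f=0$ | Theorem 4 |
| $v\ge1$, $m\ll\sqrt n$ | $v-1$ | Theorem 3 |
| $v\ge1$, $m\gg\sqrt n\log^2(nC)$ | $(1\pm o(1))(v+(1-e^{-\varepsilon})m)$ | Theorems 2 and 3 |

The difficulty is that privacy must last for the whole training run. A private worker has only a bounded amount of information to give, whereas up to $f$ impostors can each start a dispute at a different time. We let volunteers supply the gradients and use private workers as jurors. The number of verdicts needed depends on neither the dimension nor the training length, and only polylogarithmically on $n$.

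## II. Problem Setup

### A. Threat Model

A server communicates with $n\ge2$ workers. Honest workers communicate only with the server and share no secret randomness. At most $f$ workers are Byzantine, and this set is fixed before the protocol draws its randomness. Byzantine workers collude, see every message, and may claim any classes and any role.

As in [1], accuracy is measured when the server follows the protocol. Privacy must hold against every server, including one that deviates from it.

### B. Problem Formulation

There are $C\ge2$ classes, with class-conditional distributions common to all workers. Writing $F_c$ for the expected loss on class $c$, the objective is that of DeSGD with uniform class selection:

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x)=\frac1C\sum_{c=1}^C F_c(\mathbf x).\tag{1}$$

An honest worker $i$ can sample stochastic gradients of $F_c$ for $c$ in its class set $C_i$, and has no other access to the losses. It is either a *volunteer*, with no privacy requirement, or *private* in the following sense.

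**Definition 1 (Label-set privacy).** A worker is $(\varepsilon,\delta)$-private if

$$\Pr_{C_i}[S]\le e^\varepsilon\Pr_{C_i'}[S]+\delta$$

for all class distributions, all $C_i,C_i'$ that differ by adding or removing one class, every server, and every set $S$ of transcripts of the entire interaction.

Throughout, $\varepsilon>0$ and $0\le\delta\le1/2$. If class $c$ is held by $v_c$ honest volunteers and $m_c$ honest private workers, its *weight* is

$$w_c=v_c+\tau m_c,\qquad \tau=1-(1-2\delta)e^{-\varepsilon}.\tag{2}$$

A guarantee is *floor-free* if more iterations and samples make $\|\nabla F(\hat{\mathbf x})\|$ arbitrarily small at the output $\hat{\mathbf x}$, while $n$, $\varepsilon$, $\delta$ and the success probability stay fixed.

## III. The Proposed Framework

We first describe private voting, and then use the votes to supervise class-wise aggregation. Put $\ell=\lceil\log_2n\rceil$ and $E=C\ell$.

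### A. Class-wise Voting

Voting uses randomized response [13]. For each $c\in C_i$, honest worker $i$ draws an independent *ballot* $B_{i,c}\in\{\pm1\}$. Its mean is $\tau$ for a private worker and $1$ for a volunteer.

A private worker answers only one-bit queries, each concerning one class. It normally replies with a fresh fair sign. At most once for each $c\in C_i$, it instead replies $sB_{i,c}$. The occasion and the sign $s$ depend only on the server's messages and the worker's class-$c$ samples.

**Lemma 1.** *Such a worker is $(\varepsilon,\delta)$-private.*

*Proof.* Fix $c\notin C_i$. Run the program for $C_i\cup\{c\}$ with $B_{i,c}$ replaced by a fair sign. The ballot is independent of everything preceding its only use, so all class-$c$ replies become fresh fair signs. This is exactly the behavior for $C_i$.

The two transcripts are therefore the same randomized function of a single sign, whose mean is $\tau$ or $0$. It remains to check that

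$$\frac12=e^\varepsilon\,\frac{1-\tau}2+\delta,\qquad \frac{1+\tau}2=1-\frac{e^{-\varepsilon}}2+e^{-\varepsilon}\delta\le\frac{e^\varepsilon}2+\delta.\qquad\square$$

For each class, the server assigns every worker independently and uniformly to one of $J$ groups. A group serves as a *jury* at most once, on a yes/no question. An honest holder with answer $s$ replies $sB_{i,c}$, where $+1$ means yes. Every other honest member replies with a fair sign $A_i$. Invalid replies count as $-1$, and the verdict is yes if the sum is positive.

Call the group *sound* if

$$\sum_{\text{honest holders}}B_{i,c}>\Big|\sum_{\text{other honest members}}A_i\Big|+\#\{\text{Byzantine members}\}.$$

This event does not depend on the question.

We use the following form of Bernstein's inequality. If $Z_1,\dots,Z_n\in[-1,1]$ are independent, each is nonzero with probability at most $1/J$, and $0<g\le n$, then

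$$\Pr\Big[\sum_i(Z_i-\mathbb EZ_i)\le-g/J\Big]\le e^{-g^2/(4nJ)}.\tag{3}$$

**Lemma 2.** *The verdict of a sound jury is the answer of at least one honest holder. If $w_c>f$, a group for class $c$ is unsound with probability at most $2e^{-(w_c-f)^2/(4nJ)}$.*

*Proof.* A sound jury contains an honest holder. If its honest holders agree, soundness makes their answer the verdict. If they disagree, either verdict has the stated property.

For a fixed sign $s$, let $Z_i=0$ outside the group. Inside it, let $Z_i$ be $B_{i,c}$, $sA_i$ or $-1$ for an honest holder, another honest member or a Byzantine member, respectively. The sum has mean at least $(w_c-f)/J$. Apply (3) for both signs $s$. □

### B. Robust Gradient Aggregation

Given a list of vectors, let $\mathrm{Med}$ return the entry at the center of the smallest ball, among balls centered at entries, that contains more than half of the list [14]. Then

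$$\text{more than half of the entries lie within }\rho\text{ of }z\ \Longrightarrow\ \|\mathrm{Med}-z\|\le3\rho.\tag{4}$$

Indeed, the selected ball has radius at most $2\rho$ and contains an entry within $\rho$ of $z$.

The *pool* $V_c$ initially contains everyone who claims to be a volunteer holding $c$. Training is divided into epochs. A holder's *record* $Y_i$ is its sequence of estimates of $\nabla F_c$ at the iterates of one epoch. Let $Y^*$ be the true sequence, and let $\hat Y$ be the sequence of medians of the pool's messages. The distance between records is their largest Euclidean distance at any iterate. Fix an accuracy parameter $r>0$.

**Election and pruning.** Start with the list of pool members. For $q=1,\dots,\ell$, split the list as evenly as possible into $U$ and $U'$, and ask an unused jury:

> Is the record of some member of $U$ within $2qr$ of your own?

Keep $U$ if the verdict is yes, and $U'$ otherwise. The last remaining member is elected. Then remove from $V_c$ everyone whose record is farther than $(2\ell+2)r$ from the elected record.

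**Lemma 3.** *Suppose that the juries are sound, all honest records are within $r$ of $Y^*$, and $V_c$ contains an honest worker. Then pruning removes no honest worker. If more than half of $V_c$ survives, then $\|\hat Y-Y^*\|\le21\ell r$.*

*Proof.* We show that after $q$ questions the list contains a record within $(2q+1)r$ of $Y^*$. An honest pool member gives the case $q=0$.

By Lemma 2, verdict $q$ is the answer of an honest holder. If it is yes, then $U$ contains a record within $2qr+r$ of $Y^*$. If it is no, then $U$ contains no record within $(2q-1)r$ of $Y^*$, so the record supplied by the induction hypothesis lies in $U'$.

The elected record is thus within $(2\ell+1)r$ of $Y^*$. Honest members survive, and every survivor is within $(4\ell+3)r$ of $Y^*$. If the survivors form a majority, (4) gives error at most $3(4\ell+3)r\le21\ell r$ at every iterate. □

Hence an epoch is either accurate or halves a pool, as in the halving algorithm of online learning [15]. This gives Algorithm 1.

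---

**Algorithm 1** Jury-DeSGD

**Input:** initial model $\mathbf x_0$, smoothness constant $L$, accuracy $r$, and a multiple $T$ of $E$.

1. Form the pools and the groups.
2. Repeat until $E$ epochs are committed, running at most $2E$ epochs:
   - **Train.** For $T/E$ iterations, collect class-gradient estimates from each pool, take their median $\hat g_t^c$, and set $\mathbf x_{t+1}=\mathbf x_t-\hat g_t/L$, where $\hat g_t=\frac1C\sum_c\hat g_t^c$.
   - **Check.** Hold an election and prune the pool for every class.
   - **Commit.** If every pool kept more than half of its members, commit the epoch. Otherwise restore the model from the start of the epoch. Pruning is never undone.
3. Output the committed iterate with the smallest $\|\hat g_t\|$.

---

### C. Convergence Analysis and Insights

**Assumption 1.** *$F$ is $L$-smooth and $F(\mathbf x_0)-\inf F\le\Delta$. Stochastic class-gradients use fresh samples, are unbiased, and have variance at most $\sigma^2$.*

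**Assumption 2.** *Every class has $v_c\ge1$ and $w_c\ge w$.*

**Remark 1.** *No bound on the differences between class-gradients is needed. The server does not know which volunteers are honest, and a pool may consist of one honest worker and $f$ impostors.*

Fix $0<p\le1/4$, a batch size $b$, and $r>0$ with $r\ge6\sigma/\sqrt b$. Each honest estimate is the $\mathrm{Med}$ of $\lceil8\ln(2nCT/p)\rceil$ independent mini-batch gradients of size $b$.

**Theorem 1.** *Under Assumptions 1–2, run Algorithm 1 with $J=2C\ell^2$. All private workers are $(\varepsilon,\delta)$-private. If*

$$f\le w-\ell\sqrt{8Cn\ln(4C^2\ell^2/p)},\tag{5}$$

*then, with probability at least $1-2p$, the algorithm commits $T$ of its at most $2T$ iterations, and the committed iterates satisfy*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(\mathbf x_t)\|^2\le\frac{2L\Delta}T+(21\ell r)^2.\tag{6}$$

*Proof.* Privacy follows from Lemma 1.

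By Markov's inequality, a mini-batch gradient is within $r/3$ of its mean with probability at least $3/4$. Hoeffding's inequality and (4) show that an honest estimate has error above $r$ with probability at most $p/(2nCT)$, conditionally on the past. There are at most $2nCT$ estimates, so all are accurate except with probability $p$. By Lemma 2 and (5), all $CJ$ groups are sound except with probability $p$. Assume both events.

Each class needs at most $2E\ell=J$ juries. By Lemma 3, every pool always retains an honest member. The quantity $\sum_c\log_2|V_c|$ is therefore nonnegative. It starts at no more than $E$ and drops by at least one in each discarded epoch. At most $E$ epochs are discarded, so $E$ are committed.

The committed epochs form a single trajectory. Along it, Lemma 3 gives $\|\hat g_t-\nabla F(\mathbf x_t)\|\le21\ell r$. Smoothness yields

$$F(\mathbf x_{t+1})\le F(\mathbf x_t)-\frac1{2L}\|\nabla F(\mathbf x_t)\|^2+\frac1{2L}\|\hat g_t-\nabla F(\mathbf x_t)\|^2.$$

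Summing over $t$ proves (6). □

**Remark 2.** *The output satisfies $\|\nabla F(\hat{\mathbf x})\|\le\min_t\|\nabla F(\mathbf x_t)\|+42\ell r$. Condition (5) involves none of $d$, $T$ and $r$, so the guarantee is floor-free. The privacy parameters affect the tolerance (5) but do not appear in the rate (6).*

Approximate privacy can supply the volunteers.

**Corollary 1.** *Suppose all honest workers must be $(\varepsilon,\delta)$-private, every class has at least $m$ honest holders, and $\delta\ge\delta_0:=\ln(C/p)/m$. Then the guarantee of Theorem 1 is attainable with $w=\tau m-2\ln(C/p)$ and failure probability at most $3p$.*

*Proof.* Each worker independently volunteers with probability $\delta_0$, and otherwise votes with parameters $(\varepsilon,\delta-\delta_0)$. This mixture is $(\varepsilon,\delta)$-private. Some class lacks an honest volunteer with probability at most $Ce^{-\delta_0m}=p$. Every honest holder contributes weight at least $\tau-2\delta_0$. □

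### D. Algorithm Design for Many Classes

The factor $\sqrt C$ in (5) arises because every class holds an election after every epoch. We remove it with two designs.

First, elections are held only after an alarm. A satisfied holder sends a fair sign, which costs no privacy, as in the longitudinal protocols of [16]. Second, workers who repeatedly support false alarms are dismissed, in the spirit of the detection of biased coins in [17]. Dismissal matters because, for $f>w/2$, the attackers can produce the same tally as a real alarm that they oppose.

Fix $\eta\in(0,1)$ and put

$$\Lambda=\ln\frac{nC}p,\qquad R=\Big\lceil\frac{256\Lambda}{\eta^2}\Big\rceil,\qquad J=\Big\lceil\frac{12\ell^2R}\eta\Big\rceil,\qquad u=\frac{\eta w}{8J}.$$

For each class, reserve $\ell+1$ groups as *panels*, of which one is active at a time. The remaining groups are juries. Replace the Check step by the following steps for each class.

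1. Choose $\rho\in\{(22\ell+5k)r:0\le k\le n\}$ that differs by more than $2r$ from every $\|Y_j-\hat Y\|$ with $j\in V_c$. Such a value exists, since each pool member excludes at most one.
2. Query the active panel. An honest holder with $\|Y_i-\hat Y\|>\rho$ replies with its ballot, if it is unused. All other honest replies are fair signs.
3. If the replies sum to at least $5u$, raise an *alarm*, hold an election and prune. If at most half of the pool survives, the alarm is *confirmed* and the next panel becomes active. Otherwise the alarm is *false*.
4. After each block of $R$ false alarms from one panel, dismiss from that panel every member whose $R$ replies in these alarms sum to more than $\eta R/8$.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Under Assumptions 1–2, suppose that*

$$f\le(1-\eta)w,\qquad w\ge c_0\,\eta^{-4}\Lambda^2\sqrt n.\tag{7}$$

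*Then the modified algorithm satisfies the conclusions of Theorem 1, with $28nr$ in place of $21\ell r$.*

*Proof.* Lemma 1 again gives privacy. As before, all honest estimates are within $r$ of their means except with probability $p$.

*Step 1: Concentration.* Since $w\le n$, condition (7) implies $n\ge w\ge c_0^2\eta^{-8}\Lambda^4$. Also $J=O(\eta^{-3}\Lambda^3)$. For large $c_0$, it follows that

$$J\le n,\qquad u\ge8R/\eta,\qquad u^2J/(4n)\ge4\Lambda.$$

Fix a class, and draw in advance the fair sign $A_{i,e}$ that honest worker $i$ would send as a panel member in epoch $e$. We require all juries to be sound. We also require the following for every panel and epoch:

- **(a)** The ballots of its honest holders, plus the signs $A_{i,e}$ of its other honest members, minus its number of Byzantine members, total at least $7u$.
- **(b)** The signs $A_{i,e}$ of all its honest members total at most $u$.
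- **(c)** It has at most $w/J$ Byzantine members.

The three means are at least $8u$, equal to $0$, and at most $w/J-8u$, respectively. By (3) with $g=uJ$, each of these inequalities fails with probability at most $e^{-4\Lambda}$. The same holds for each of the two inequalities defining soundness. Over all classes there are at most $CJ(4E+3)\le7(nC)^2$ inequalities, so the total failure probability is at most $p/2$.

We need one further event:

- **(d)** For every set of $R$ epochs, fewer than $2R$ honest workers have signs $A_{i,e}$ summing to more than $\eta R/8$ over that set.

For a fixed worker and set, Hoeffding's inequality bounds the probability of such a sum by $e^{-\eta^2R/128}\le e^{-2\Lambda}$. Thus (d) fails with probability at most

$$(2E)^R\,n^{2R}\,e^{-4R\Lambda}\le e^{-R\Lambda}\le\frac p{2C}.$$

Assume from now on that all these events hold for all classes.

*Step 2: Honest holders agree.* An honest holder's record is within $2r$ of the record of an honest pool member. By the choice of $\rho$, either all honest holders satisfy $\|Y_i-\hat Y\|>\rho$ or none does. Call the epoch *bad* for the class in the first case.

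In a bad epoch, $\|\hat Y-Y^*\|>\rho-r\ge21\ell r$, so Lemma 3 shows that any alarm is confirmed. In an epoch that is not bad, $\|\hat Y-Y^*\|\le\rho+r\le28nr$.

*Step 3: No bad epoch is missed.* We maintain two invariants between epochs:

- The honest members of the active panel have unused ballots.
- Each completed block of this panel dismissed at least $2u$ Byzantine members and fewer than $2R$ honest members.

By (c), the second invariant allows at most $(w/J)/(2u)=4/\eta$ completed blocks. Hence at most $8R/\eta\le u$ honest members have been dismissed.

In a bad epoch, (a) therefore gives a tally of at least $6u$. The alarm is raised and confirmed, and the panel is replaced. In other epochs, no panel ballot is used. This preserves the first invariant.

At a false alarm, the epoch is not bad. By (b), the remaining honest members contribute at most $2u$, so the Byzantine members contribute at least $3u$. Over a block they contribute at least $3uR$. Those who escape dismissal contribute at most $(w/J)\eta R/8=uR$. Each dismissed member contributes at most $R$, so at least $2u$ Byzantine members are dismissed. Event (d) bounds the honest dismissals. This preserves the second invariant.

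*Step 4: Counting.* Pools retain their honest members, so a class has at most $\ell$ confirmed alarms, and $\ell+1$ panels suffice. Each panel causes at most $(4/\eta+1)R\le5R/\eta$ elections. These use at most $10\ell^2R/\eta\le J-\ell-1$ juries in total, so the groups never run out.

Every discarded epoch halves a pool, so at most $E$ are discarded. No committed epoch is bad for any class. The descent argument of Theorem 1 now applies with error $28nr$. □

The argument of Corollary 1 applies to Theorem 2 as well. Both algorithms run in polynomial time.

## IV. Optimality

### A. General Protocols

We now allow any protocol with a bounded number of exchanges. In each exchange, the server sends a query $q$ to one worker and receives a reply $a$. Messages are finite bit strings, and the bound on the number of exchanges may be arbitrarily large. In Section III we ignored rounding, which can be absorbed into $r$.

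A worker's *strategy* assigns to each history $h=(q_1,a_1,\dots,q_k,a_k)$ the probability $P(h)$ of giving those replies to those queries. Strategies are exactly the nonnegative functions satisfying

$$P(\emptyset)=1,\qquad \sum_aP(h,q,a)=P(h)\quad\text{for all }h,q.$$

Choosing a strategy at random corresponds to taking a convex combination. We bound performance on random instances, so we may fix the server's coins. A transcript consistent with the server then has probability $\prod_iP_i(h_i)$.

Our instances have exact gradients and satisfy the inter-class bound $\|\nabla F_c-\nabla F\|\le\zeta$ of [1]. The next lemma is a version of the coupling theorem for random systems [18].

**Lemma 4.** *If strategies $P_+$ and $P_-$ give transcripts within total variation $\tau$ against every server, then there are strategies $Q_\pm$ with $P_++\tau Q_+=P_-+\tau Q_-$.*

*Proof.* On histories of maximal length, put $U=\max(P_+,P_-)$. On shorter histories, put $U(h)=\sup_q\sum_aU(h,q,a)$. Then $U\ge P_\pm$. By backward induction, $U(\emptyset)$ is the supremum over servers of one plus the total variation, so $U(\emptyset)\le1+\tau$.

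Set $W(\emptyset)=1+\tau$. Proceeding away from the root, set $W(h,q,a)=U(h,q,a)$, and add the nonnegative remainder to one fixed reply so that $\sum_aW(h,q,a)=W(h)$. Then $W\ge U$, and $Q_\pm=(W-P_\pm)/\tau$ are the required strategies. □

### B. Optimality of the Tolerance

**Theorem 3.** *Let $v\ge0$, $m\ge1$, $n'=n-2v$ and $\mu=(\sqrt m+4)^2$, and assume $n'\ge(1+\tau)\mu$. Put $\gamma=e^{-\varepsilon}\sqrt{n'}/16$ if $\delta=0$ and $n'\ge4\mu$, and put $\gamma=0$ otherwise. Suppose that*

$$f\ge v+\nu+4\sqrt\nu,\qquad\text{where }\nu=\max\{0,\tau\mu-\gamma\}.\tag{8}$$

*Then every protocol has an instance with $v_c\ge v$ and $m_c\ge m$ for all $c$ on which $\|\nabla F(\hat{\mathbf x})\|\ge\zeta/C$ with probability at least $1/4$.*

*Proof.* Let $\mathbf e$ be a unit vector. In world $s\in\{+,-\}$, take

$$F_1(\mathbf x)=\tfrac L2\|\mathbf x\|^2+s\zeta\langle\mathbf e,\mathbf x\rangle,\qquad F_c(\mathbf x)=\tfrac L2\|\mathbf x\|^2\quad(c\ge2).$$

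The two gradients of $F$ differ by $2\zeta/C$ everywhere, so no output has $\|\nabla F\|<\zeta/C$ in both worlds. All honest workers hold classes $2,\dots,C$.

Designate two sets $V_+$ and $V_-$ of $v$ volunteers each. In world $s$, the members of $V_s$ are honest and hold class 1. The members of $V_{-s}$ are Byzantine and behave as they would in world $-s$. These $2v$ workers thus use the same strategies in both worlds.

The other $n'$ workers have the private role. For one of them, let $P_s$ be its strategy when it holds class 1 in world $s$. Let $P_0$ be its strategy otherwise, which does not depend on $s$. For any server and event $S$, privacy gives

$$1=P_0(S)+P_0(S^c)\le e^\varepsilon\big(P_-(S)+1-P_+(S)\big)+2\delta.$$

Hence $P_+(S)-P_-(S)\le\tau$, and Lemma 4 provides strategies $Q_\pm$.

Independently make each of these workers an honest holder with probability $\alpha=\mu/n'$, a Byzantine worker playing $Q_s$ with probability $\beta=\nu/n'$, and an honest non-holder otherwise. Its average strategy $M_s$ satisfies

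$$M_s=\alpha P_s+\beta Q_s+(1-\alpha-\beta)P_0,\qquad M_+-M_-=(\alpha-\beta/\tau)(P_+-P_-).$$

If $\gamma=0$, then $M_+=M_-$, and the two transcript laws coincide.

If $\gamma>0$, pure privacy gives the pointwise bound $|P_+-P_-|\le(e^\varepsilon-e^{-\varepsilon})P_0\le2e^\varepsilon\tau P_0$. Also $M_+\ge P_0/2$ and $0\le\tau\alpha-\beta\le\gamma/n'$. The likelihood ratio $X_i=M_-/M_+$ of worker $i$ therefore satisfies

$$|X_i-1|\le\frac{4e^\varepsilon\gamma}{n'}=\frac1{4\sqrt{n'}}.$$

Moreover $\mathbb E_+X_i=1$, because switching only this worker to $M_-$ produces another probability law. Since $-\ln x\le(1-x)+(1-x)^2$ for $x\ge1/2$, the Kullback–Leibler divergence between the transcript laws is

$$\sum_i\mathbb E_+[-\ln X_i]\le\frac1{16}.$$

By Pinsker's inequality, their total variation is at most $1/4$.

In either case, the failure probability averaged over the two worlds is at least $3/8$. By Chebyshev's inequality, except with probability $1/8$, the private role has at least $\mu-4\sqrt\mu\ge m$ honest holders and at most $\nu+4\sqrt\nu$ Byzantine workers. Some instance meeting both conditions thus has failure probability at least $1/4$. □

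**Remark 3.** *With $w=v+\tau m$, the right side of (8) is at most $w+O(\sqrt w+1)$. The weight (2) is therefore the optimal tolerance to leading order.*

*For $\delta=0$, fixed $\varepsilon$, $v\le n/4$ and $m\ll\sqrt n$, we have $\nu=0$, so $f=v$ attackers already suffice. Taking medians over the volunteers tolerates $v-1$ attackers by (4). Thus the factor $\sqrt n$ in (7) is also necessary.*

### C. Necessity of Disclosure

The last result concerns systems without designated volunteers. It combines a packing argument [19] with the idea, familiar from [12], that publishing much information exposes its source.

**Theorem 4.** *Suppose that all workers are honest and $(\varepsilon,\delta)$-private. Let $K>1$ and $\delta'=\min\{1,K\delta/(K-1)\}$, and let $G$ be an integer with $1\le G\le\min\{C-1,n/m\}$. For every protocol and every $\rho>0$, there is an instance with at least $m$ holders per class on which*

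$$\Pr\big[\|\nabla F(\hat{\mathbf x})\|\le\rho\big]\le\big(1-(1-\delta')^m\big)^G+G\,(Ke^\varepsilon)^m\Big(\frac{2C\rho}\zeta\Big)^d.\tag{9}$$

*Proof.* Give each class $c\le G$ to its own set $H_c$ of $m$ workers, with these sets disjoint. Give the remaining classes to everyone. Let

$$F_c(\mathbf x)=\tfrac L2\|\mathbf x\|^2+\langle\theta_c,\mathbf x\rangle,$$

where $\theta_1,\dots,\theta_G$ are independent and uniform in the ball of radius $\zeta/2$, and the other $\theta_c$ are zero.

Fix the $\theta_c$. For $i\in H_c$, let $P_i$ be its strategy, and let $P_i^0$ be its strategy with class $c$ removed. Call $i$ *exposed* if its final history satisfies $P_i(h_i)>Ke^\varepsilon P_i^0(h_i)$. Against any server, privacy shows that the exposure probability $z$ satisfies $z\le z/K+\delta$. Hence $z\le\delta'$.

Let $z_i(h)$ be the supremum, over all ways to continue or stop after history $h$, of the conditional probability that $i$ ends exposed. Then $z_i(\emptyset)\le\delta'$, and an exchange with $i$ does not increase $z_i$ in conditional expectation. The function

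$$\Psi=\prod_{c\le G}\Big(1-\prod_{i\in H_c}(1-z_i)\Big)$$

is affine and nondecreasing in each $z_i$. An exchange changes at most one $z_i$, so $\Psi$ is a nonnegative supermartingale. It ends at $1$ if every $H_c$ contains an exposed worker. The probability of that event is therefore at most the first term of (9).

Now consider transcripts in which nobody in $H_c$ is exposed. Each is at most $(Ke^\varepsilon)^m$ times as likely as in the experiment where class $c$ is removed from all its holders. In that experiment, $\theta_c$ is independent of the output and the other parameters. The condition

$$\Big\|L\hat{\mathbf x}+\frac1C\sum_j\theta_j\Big\|\le\rho$$

then confines $\theta_c$ to a given ball of radius $C\rho$, which has probability at most $(2C\rho/\zeta)^d$. Summing over $c$ proves (9) on average, and hence for some instance. □

**Remark 4.** *For $\delta=0$, the first term vanishes, so there is a floor in every dimension. Taking $G=1$ and $K=2$, accuracy $\zeta/(8C)$ is reached with probability at most $1/4$ once $d\ge(1+\varepsilon)m+1$.*

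*For $\delta>0$ and $n\ge Cm$, let $\rho\to0$ and then $K\to\infty$. A floor-free guarantee has success probability at most $(1-(1-\delta)^m)^{C-1}$. As $C\to\infty$ with $\ln C=o(m)$, this tends to zero whenever $\delta\le(1-\eta)\ln C/m$ for a fixed $\eta>0$. The requirement on $\delta$ in Corollary 1 is therefore sharp to leading order.*

## V. Conclusion

We characterized the disclosure needed for Byzantine-robust class-wise learning. Each class needs one honest holder to be exposed. The other holders can remain private for the entire training run, and once they number somewhat more than $\sqrt n$, each offsets $1-e^{-\varepsilon}$ Byzantine workers under pure privacy.

The results are theoretical, and the constants make them statements about large systems. They assume static corruption and no cryptography or anonymous channels. Two quantitative gaps remain. The additive loss in Theorem 1 exceeds the $\sqrt n$ scale of Theorem 3 by $\sqrt C$ and logarithmic factors. Theorem 2 avoids the polynomial dependence on $C$, but needs batches larger by a factor of order $n^2/\ell^2$ for the same accuracy.
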